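\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\avg}[1]{\frac1{|#1|}\int_{#1}}
\newcommand{\HS}{\mathrm{HS}}

\title[Time-dependent running costs in mean field games]{An inverse boundary problem for mean field games with time-dependent running costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a monotone quadratic mean field game in a smooth bounded domain of $\mathbb R^n$, $n\ge2$, with reflecting boundary. Only the initial probability density is varied, and the equilibrium is recorded on the space-time boundary of a subdomain. Liu and Zhang used these data to determine a running cost that is independent of time, analytic in the density and zero at the uniform density. We show that the same data determine a smooth time-dependent running cost on the states visited in the subdomain, without analyticity or normalization. The running cost outside the subdomain and the smooth regularizing terminal cost are unknown. The subdomain may be any dilate of a smooth strictly star-shaped domain, apart from a meagre set of dilation factors that does not depend on the costs. For an arbitrary smooth subdomain, the conclusion holds if normal derivatives are also recorded, or if the terminal cost and the exterior running cost are known. The main proof uses resonances between the Neumann spectrum of the state space and the Dirichlet spectrum of the subdomain.
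\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem setup and background}

Mean field games (MFGs), introduced in \cite{HMC,LL}, describe Nash equilibria among a continuum of identical agents. Let the state space $\Omega'\subset\mathbb R^n$ be a bounded connected open set with smooth boundary and $|\Omega'|=1$. Put $Q'=\Omega'\times(0,T)$. The value function $u$ and the population density $m$ satisfy
\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=F(x,t,m)&\text{in }Q',\\
\p_tm-\Delta m-\operatorname{div}(m\nabla u)=0&\text{in }Q',\\
\p_\nu u=\p_\nu m=0&\text{on }\p\Omega'\times(0,T),\\
u(\cdot,T)=G(m(\cdot,T)),\quad m(\cdot,0)=m_0&\text{in }\Omega'.
\end{cases}
\end{equation}
Here $F$ is the running cost and $G$ is the terminal cost. The input $m_0$ belongs to
\[
\mathcal O=\Big\{m_0\in C^\infty(\overline{\Omega'}):\ m_0>0,\ \int_{\Omega'}m_0=1,\ \p_\nu m_0=0\Big\},
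\]
which carries the $C^\infty$ topology. For a smooth subdomain $\Omega\Subset\Omega'$ and $Q=\Omega\times(0,T)$, the measurement map of Liu and Zhang \cite[(1.3)]{LZ} is
\begin{equation}\label{data}
\mathcal N_{F,G}(m_0)=(u,m)|_{\p Q},\qquad \p Q=(\Omega\times\{0,T\})\cup(\p\Omega\times[0,T]).
\end{equation}
The inverse problem is to find $F$ over $Q$ from $\mathcal N_{F,G}$.

Theorem 2.1 of \cite{LZ} asserts uniqueness under four restrictions: $F=F(x,z)$ is independent of time; it is entire in $z$; it satisfies $F(x,1)=0$ and $\p_zF(x,1)>0$; and the two games being compared have the same $G$. We remove all four for smooth monotone costs and generic strictly star-shaped subdomains in dimension $n\ge2$, using only the data \eqref{data} (Theorem \ref{thmA}). Theorem \ref{thmB} treats every smooth subdomain when some further information is available.

\subsection{Technical developments and discussion}

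The uniqueness results in \cite{LMZ,LZ2} concern analytic costs and linearize at $m=0$, which is not a probability density. In \cite{LZ3} the probability constraint is kept and Neumann eigenfunctions serve as probing modes, but $F$ is independent of time and $\p_zF(x,1)$ is constant. Stationary games are treated in \cite{DLZ}, and spatial factors are recovered from one event in \cite{ILY,K}.

The closest time-dependent result that we know is \cite[Theorem 2.9]{LLZ}. It uses the Cauchy data of solutions whose lateral values can be prescribed. It assumes that $F$ is analytic in $z$ and that its first Taylor coefficient is known. It is also remarked in \cite{LZ2} that the complex geometric optics solutions of \cite{LZ} allow time-dependent analytic costs. Those solutions are constructed in $Q$ with conditions on $\p\Omega$, and we do not know how to generate them by initial densities in \eqref{mfg}. We use no result of \cite{LZ}.

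The main difficulty is the lack of lateral control. With such control, products of solutions of heat equations are complete \cite{I}. The data \eqref{data} give orthogonality only to products of a Neumann solution in $Q'$ and a Dirichlet solution in $Q$. Such a product behaves like $e^{(\mu-\lambda)t}$, where $\lambda$ and $\mu$ are eigenvalues of two different domains. To see intermediate times we use pairs with $\mu-\lambda=O(1)$. We show that, on average over dilations of $\Omega$, these pairs carry a definite part of the unknown coefficient. Further dilations, of size $1/\lambda$, shift $\mu-\lambda$ and localize in time. A category argument then gives a completeness theorem for these products (Proposition \ref{products}).

Only the first linearization is needed. Its leading high-frequency term gives $F+m\p_zF$ along the equilibrium, and the forward-backward coupling gives $(m\p_zF)^2$ at the next order. Together they give $F$.

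Several tools are borrowed. These are the Hopf--Cole form of \eqref{mfg} \cite{G}, the monotonicity identity \cite{LL}, convex time weights \cite{AN}, singular Carleman weights \cite{FI}, and the identities of Rellich and Hadamard. Dilating a star-shaped domain at fixed frequency is the idea of the scaling method \cite{VS}. Averaging over a parameter that moves the spectrum is familiar from \cite{W}.

Section 2 states the results and Section 3 treats the forward problem. Section 4 contains the linear analysis, and Section 5 completes the proofs.

\section{Preliminaries and statement of main results}

\subsection{Notations and basic setting}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and product in $x$, and $L^p_t=L^p(0,T;L^2)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. We put $\jb\sigma=(1+\sigma^2)^{1/2}$. The operator $A$ is $-\Delta$ in $\Omega'$ with Neumann condition. It has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real orthonormal eigenfunctions $e_k$.

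The substitution $\phi=e^{-u/2}$, $\psi=me^{u/2}$ turns \eqref{mfg} into
\begin{equation}\label{HC}
\begin{cases}
(\p_t+A)\psi+\frac12F(x,t,\phi\psi)\psi=0,\quad&\phi(0)\psi(0)=m_0,\\
(-\p_t+A)\phi+\frac12F(x,t,\phi\psi)\phi=0,&2\log\phi(T)+G(\phi(T)\psi(T))=0.
\end{cases}
\end{equation}
An \emph{equilibrium} is a mild solution $(\psi,\phi)\in C([0,T];L^2)^2$ of \eqref{HC} that lies between two positive constants. Classical solutions of \eqref{mfg} with $m>0$ on $\overline{Q'}$ are equilibria. Bounded mild solutions with bounded sources belong to $W^{2,1}_p(\Omega'\times I)$ for all $p<\infty$ and $I\Subset(0,T)$. This justifies the pointwise computations and lateral traces below.

\subsection{Admissible class}

\begin{defi}
A pair $(F,G)$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(i)] $F$ and $\p_zF$ are continuous on $\overline{Q'}\times(0,\infty)$, and $\p_zF\ge0$.
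\item[(ii)] $G$ is a $C^1$ map from $\{m\in L^\infty(\Omega'):\operatorname{ess\,inf}m>0\}$ to $L^\infty(\Omega')$. Each $G'(m)$ is an integral operator with kernel $K_m\in C(\overline{\Omega'}\times\overline{\Omega'})$, and $(G'(m)\rho,\rho)\ge0$ whenever $\int\rho=0$.
\end{enumerate}
The pair is \emph{smooth} if, in addition, $F$ is $C^\infty$, and $G(m)\in C^\infty(\overline{\Omega'})$ and $K_m\in C^1(\overline{\Omega'}\times\overline{\Omega'})$ for every $m$.
\end{defi}

\begin{rmk}
The monotone costs of \cite{LZ} are admissible, once $G$ is extended by $G(m/\int m)$. If $F(x,t,1)=0$ and $G(1)$ is constant, then $m\equiv1$ is an equilibrium, and Theorem \ref{forward} gives equilibria for all $m_0$ near $1$. We do not assume this normalization.
\end{rmk}

\subsection{Main unique identifiability results}

In the following statements, $(F_j,G_j)$, $j=1,2$, are admissible. The set $\mathcal H\subset\mathcal O$ is nonempty and open, and both games have an equilibrium $(u_j,m_j)$ for each $m_0\in\mathcal H$. For an open interval $I\subset(0,T)$, we say that \emph{the games agree in $\Omega\times I$} if, for every $m_0\in\mathcal H$,
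\begin{equation}\label{agree}
(u_1,m_1)=(u_2,m_2),\qquad F_1(x,t,m_1(x,t))=F_2(x,t,m_1(x,t))\qquad\text{in }\Omega\times I.
\end{equation}
Thus the running costs coincide on the visited states. Changing a cost on states that are never visited changes none of these equilibria.

Place the origin at any point of $\Omega'$. Let $D$ be a smooth bounded domain with $x\cdot\nu>0$ on $\p D$, and let $(0,r_*)=\{r>0:r\overline D\subset\Omega'\}$.

\begin{thm}\label{thmA}
Let $n\ge2$. There is a meagre set $\mathcal Z\subset(0,r_*)$, depending only on $\Omega'$, $D$ and $T$, with the following property. Let $\Omega=rD$ with $r\in(0,r_*)\setminus\mathcal Z$, and let both pairs $(F_j,G_j)$ be smooth. If
\[
\mathcal N_{F_1,G_1}(m_0)=\mathcal N_{F_2,G_2}(m_0)\quad\text{for all }m_0\in\mathcal H,
\]
then the games agree in $Q$.
\end{thm}

\begin{thm}\label{thmB}
Let $n\ge2$, and let $\Omega\Subset\Omega'$ be any smooth subdomain.
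\begin{enumerate}
\item[(a)] If $(u_j,m_j,\p_\nu u_j,\p_\nu m_j)$, $j=1,2$, coincide on $\p\Omega\times I$ for all $m_0\in\mathcal H$, then the games agree in $\Omega\times I$. This also holds for $\Omega=\Omega'$, where the normal derivatives vanish.
\item[(b)] If $G_1=G_2$, $F_1=F_2$ for $x\notin\Omega$, and $\mathcal N_{F_1,G_1}=\mathcal N_{F_2,G_2}$ on $\mathcal H$, then the games agree in $Q$.
\end{enumerate}
\end{thm}

\begin{cor}\label{analytic}
If the games agree in $\Omega\times I$ and $F_1,F_2$ are real analytic in $z$, then $F_1=F_2$ in $\Omega\times I\times(0,\infty)$.
\end{cor}

The initial time is much easier. We include it to complete the comparison with \cite{LZ}.

\begin{prop}\label{initial}
Let $n\ge1$ and let $\Omega\subset\Omega'$ be open. If $u_1(\cdot,0)=u_2(\cdot,0)$ in $\Omega$ for all $m_0\in\mathcal H$, then $\p_zF_1(x,0,m_0(x))=\p_zF_2(x,0,m_0(x))$ for all $x\in\Omega$ and $m_0\in\mathcal H$.
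\end{prop}

For time-independent entire costs with $F_j(x,1)=0$, this gives $F_1=F_2$ over $\Omega$. So the theorem of \cite{LZ} is recovered for every subdomain of a smooth $\Omega'$. For time-dependent costs we do not settle the case $n=1$, and we do not know whether $\mathcal Z$ can be taken empty.

\section{Auxiliary results on the forward problem}

The linearization of \eqref{HC} at an equilibrium, without the initial condition, is
\begin{equation}\label{lin}
\begin{gathered}
(\p_t+A+q)w+by=0,\qquad(-\p_t+A+q)y+cw=0,\\
2y(T)/\phi(T)+G'\rho(T)=0,\qquad\rho:=\phi w+\psi y.
\end{gathered}
\end{equation}
Here $G'=G'(m(T))$ and, with $F$ and $F_z=\p_zF$ evaluated at $(x,t,m)$,
\begin{equation}\label{coef}
q=\tfrac12(F+mF_z),\quad b=\tfrac12F_z\psi^2,\quad c=\tfrac12F_z\phi^2,\quad\text{so that}\quad F=2q-2\sqrt{bc}.
\end{equation}
The equations show that the \emph{mass} $\int_{\Omega'}\rho(t)$ is constant. A \emph{variation} is a mild solution $(w,y)\in C([0,T];L^2)^2$ of \eqref{lin} with mass zero. A \emph{direction} is a function $f\in C^\infty(\overline{\Omega'})$ with $\int f=0$ and $\p_\nu f=0$. Directions are dense among the $L^2$ functions of mean zero.

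Let $\mathcal X^p_+$ be the space of mild solutions with $(w(0),(\p_t+A)w)\in L^p(\Omega')\times L^p(Q')$, normed by these data. Define $\mathcal X^p_-$ by time reversal, and put $\mathcal X^p=\mathcal X^p_+\times\mathcal X^p_-$.

\begin{thm}\label{forward}
Let $(F,G)$ be admissible, and let $m_0\in\mathcal O$ have an equilibrium.
\begin{enumerate}
\item[(a)] The equilibrium is unique. Equilibria exist for all densities near $m_0$ in $L^\infty$, and they form a $C^1$ map into $\mathcal X^\infty$.
\item[(b)] For each $f\in L^2$ of mean zero there is exactly one variation with $\rho(0)=f$. It depends continuously on $f$ in $\mathcal X^2$. If $f$ is a direction, it is the derivative of $(\psi,\phi)$ in that direction.
\item[(c)] If $(F,G)$ is smooth, then $\psi,\phi\in C(\overline{Q'})\cap C^\infty(\Omega'\times[0,T])$.
\end{enumerate}
\end{thm}

\begin{proof}
The difference $(\bar u,\bar m)$ of two equilibria satisfies the Lasry--Lions identity
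\begin{equation}\label{LLid}
\frac d{dt}\int\bar u\bar m=-\int\Big[(F(m_1)-F(m_2))\bar m+\frac{m_1+m_2}2|\nabla\bar u|^2\Big].
\end{equation}
By monotonicity, $\nabla\bar u=0$ and $F(m_1)=F(m_2)$. Hence $\phi_1=\alpha\phi_2$ for a constant $\alpha$. Then $\alpha\psi_1$ and $\psi_2$ solve the same linear initial value problem. So $m_1=m_2$, and the terminal condition gives $u_1=u_2$.

The four equations in \eqref{HC} define a $C^1$ map near $(\psi,\phi)$ in $\mathcal X^\infty$. Its derivative is
\[
L(w,y)=\big((\p_t+A+q)w+by,\ (-\p_t+A+q)y+cw,\ \rho(0),\ 2y(T)/\phi(T)+G'\rho(T)\big).
\]
Consider $L:\mathcal X^p\to L^p(Q')^2\times L^p(\Omega')^2$ for $p=2,\infty$. The Duhamel operators on $L^p(Q')$, the map $y\mapsto y(0)$ and the operator $G'$ are compact. Use the data of $(w,y)$ as coordinates. Modulo compact terms, $L$ is then triangular with diagonal $1,1,\phi(0),2/\phi(T)$. Thus $L$ is Fredholm of index zero.

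Let $L(w,y)=0$. Then $y(T)$ is bounded and $w(0)=-\psi(0)y(0)/\phi(0)$. If $w,y\in L^\infty(0,T;L^s)$ and $0\le1/s-1/s'\le1/n$, heat smoothing puts first $y$ and then $w$ in $L^\infty(0,T;L^{s'})$. So $w$ and $y$ are bounded. With $v=-2y/\phi$ we have
\[
-\p_tv-\Delta v+\nabla u\cdot\nabla v=F_z\rho,\qquad
\p_t\rho-\Delta\rho=\operatorname{div}(\rho\nabla u+m\nabla v).
\]
Integrating $\frac d{dt}\int v\rho$ gives
\[
(G'\rho(T),\rho(T))+\int_{Q'}(F_z\rho^2+m|\nabla v|^2)=0 .
\]
Hence $F_z\rho=0$ and $v$ is constant. Now $\rho/\phi=w-v\psi/2$ is annihilated by $\p_t+A+F/2$ and vanishes at $t=0$. Therefore $\rho=0$, $v=0$ and $w=y=0$. So $L$ is invertible for $p=2,\infty$, and the implicit function theorem gives (a) and (b).

In (c), $\phi(T)$ is smooth, so $\phi$ and then $\psi$ are continuous on $\overline{Q'}$. Suppose that both are bounded in $W^{j,\infty}_{\rm loc}(\Omega')$, uniformly in $t\in[0,T]$. Local gradient estimates for the heat equation give the same with $j+1$, first for $\phi$, then for $\psi(0)=m_0/\phi(0)$, and then for $\psi$. The equations give the time derivatives.
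\end{proof}

\section{A-priori estimates and analysis of the linearized systems}

\subsection{Construction of probing modes}

Let $B$ be a self-adjoint operator on $L^2$ of a bounded domain, bounded below and with compact resolvent. For functions $W(t)$ and operators $S$ put
\[
\tn W_B=\|W\|_{L^\infty_t}+\|BW\|_{L^2_t},\qquad[S]=\|\jb B^{3/4}S\|.
\]
Let $E$ be a space spanned by eigenvectors of $B$ with eigenvalues in $[-1,1]$.

\begin{lem}\label{scalar}
Let $t_0\in(0,T)$, let $\|q\|_\infty,\|q'\|_\infty\le M_0$, and let $\eps>0$ be small in terms of $M_0$. The following hold with constants depending only on $T$, $M_0$ and, where indicated, $\eps$.
\begin{enumerate}
\item[(a)] The operator $\p_t+B+q$ has a right inverse $R_q$ with
\[
\|R_qg\|_{L^\infty_t}\le C_\eps\|g\|_{L^1_t},\qquad\tn{R_qg}_B\le C_\eps\|g\|_{L^2_t}.
\]
\item[(b)] There are linear maps $S_q(t):E\to L^2$ such that $(\p_t+B+q)S_qe=0$, $\tn{S_qe}_B\le C_\eps\|e\|$, and
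\begin{gather*}
[S_q(t)]\le C_\eps,\qquad[S_q(t)-S_{q'}(t)]\le C_\eps\|q-q'\|_\infty\qquad(0\le t\le T),\\
[S_q(t)-\mathrm{Id}]\le C\eps^{1/4}\qquad(|t-t_0|\le\eps).
\end{gather*}
\end{enumerate}
By time reversal, the same holds for $-\p_t+B+q$.
\end{lem}

\begin{proof}
Extend $g$ by zero outside $(0,T)$. On the eigenspace $B=\sigma$ define
\[
Rg(t)=\int_{t_\sigma}^te^{-\sigma(t-s)}g(s)\,ds,\qquad t_\sigma=t_0-\eps^2\sigma .
\]
This is a right inverse of $\p_t+B$. Put $\gamma(t)=e^{-(t-t_0)^2/(2\eps^2)}$ and $\|g\|_*=\sup_t\gamma(t)\|g(t)\|$. For $s$ between $t_\sigma$ and $t$,
\begin{align*}
\frac{\gamma(t)}{\gamma(s)}e^{-\sigma(t-s)}&=\exp\Big(-\frac{(t-t_\sigma)^2-(s-t_\sigma)^2}{2\eps^2}\Big)\\
&\le\exp\Big(-\frac{(t-s)^2}{4\eps^2}-\frac{|t-s|}4\Big|\sigma+\frac{t-t_0}{\eps^2}\Big|\Big).
\end{align*}
Hence $\|Rg\|_*\le C\eps\|g\|_*$ and $\|Rg\|_*\le\|g\|_{L^1_t}$. After multiplication by $\jb\sigma^{3/4}$, the right side is at most
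\[
C\big(|t-s|^{-3/4}+(1+\eps^{-2}|t-t_0|)^{3/4}\big)e^{-(t-s)^2/(4\eps^2)},
\]
uniformly in $\sigma$. Integration in $s$ gives
\begin{equation}\label{smoothR}
\gamma(t)\|\jb B^{3/4}Rg(t)\|\le C\eps^{1/4}(1+|t-t_0|/\eps)\|g\|_* .
\end{equation}
If $|\sigma|\ge T/\eps^2$, the kernel of $R$ is bounded by $e^{-|\sigma||t-s|}$. So Young's inequality gives $\|BRg\|_{L^2_t}\le C_\eps\|g\|_{L^2_t}$.

For small $\eps$, the map $W\mapsto R(qW)$ has norm at most $1/2$ for $\|\cdot\|_*$. Set
\[
R_q=(1+Rq)^{-1}R,\qquad S_qe=(1+Rq)^{-1}\big(e^{-(t-t_0)B}e\big).
\]
The claims follow from the bounds on $R$, including \eqref{smoothR}, and the identities
\begin{gather*}
R_qg=R(g-qR_qg),\qquad S_qe=e^{-(t-t_0)B}e-R(qS_qe),\\
S_qe-S_{q'}e=-R_q((q-q')S_{q'}e).\qedhere
\end{gather*}
\end{proof}

For $(w,y)=e^{-\lambda t}(W,Y)$, the differential equations in \eqref{lin} become
\begin{equation}\label{WY}
(\p_t+A-\lambda+q)W+bY=0,\qquad(-\p_t+A+\lambda+q)Y+cW=0.
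\end{equation}

\begin{lem}\label{coupled}
Fix an equilibrium with $m_0\in\mathcal O$, and let $\lambda$ be large. Suppose that $(\p_t+A-\lambda+q)W_0=0$ and $\tn{W_0}_{A-\lambda}\le1$. Then there is a variation $e^{-\lambda t}(W,Y)$ with
\begin{equation}\label{first}
\|W(t)-W_0(t)\|+\|Y(t)\|\le C(\lambda^{-1}+e^{-\lambda(T-t)/2}).
\end{equation}
If $(F,G)$ is smooth and $\Omega\Subset\Omega'$, then also
\begin{equation}\label{second}
\|2\lambda Y+cW_0\|_{L^1(0,T;L^2(\Omega))}\le C\lambda^{-1/2}.
\end{equation}
If $A$ is replaced by the Dirichlet Laplacian of a smooth $\Omega$ and $q,b,c\in C^\infty(\overline Q)$, then \eqref{WY} likewise has a solution satisfying \eqref{first} and \eqref{second}.
\end{lem}

\begin{proof}
Put $\hat G\rho=G'\rho+C_0\int\rho$. Monotonicity gives $(G'\rho,\rho)\ge-C|\int\rho|\,\|\rho\|$, so $2/m(T)+\hat G$ is coercive on $L^2$ for large $C_0$. With $\hat G$ in place of $G'$, the terminal condition reads $y(T)=\Gamma w(T)$, where
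\[
\Gamma=-\psi(T)^{-1}(2/m(T)+\hat G)^{-1}\hat G\,\phi(T).
\]
Solutions of this modified problem with mass zero are variations.

Let $Y[W]$ solve the second equation of \eqref{WY} with $Y(T)=\Gamma W(T)$. Then
\[
\|Y[W](t)\|\le C(\lambda^{-1}+e^{-\lambda(T-t)/2})\|W\|_{L^\infty_t}.
\]
Fix any $t_0$ and $\eps$ in Lemma \ref{scalar}. The map $W\mapsto R_q(bY[W])$ has norm $O(\lambda^{-1})$ on $C([0,T];L^2)$. So $W=W_0-R_q(bY[W])$ has a solution, and $\|W-W_0\|_{L^\infty_t}\le C/\lambda$.

The mass of the resulting solution is $e^{-\lambda T}\beta$, where $\beta=\int(\phi W+\psi Y)(T)=O(1)$. If every solution of the modified problem has mass zero, no correction is needed. Otherwise, fix one of mass one, independent of $\lambda$, and subtract $e^{-\lambda T}\beta$ times it. This changes $(W,Y)$ by $O(|\beta|e^{-\lambda(T-t)})$ and proves \eqref{first}.

In the smooth case we first work with the uncorrected solution. Put $B=A-\lambda$. Both $\p_tW_0$ and $\jb BW_0$ are bounded in $L^2_t$. The one-dimensional trace inequality, applied to each mode, gives $\|\jb B^{1/2}W_0(T)\|\le C$. Since $\lambda\le C\jb{\lambda_k-\lambda}\jb{\lambda_k}$, it follows that
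\[
|(W(T),g)|\le C\lambda^{-1/2}\|g\|_{H^1}.
\]
The kernel of $\hat G\phi(T)$ is $C^1$, so $\|Y(T)\|+|\beta|\le C\lambda^{-1/2}$. In particular, the mass correction respects \eqref{second}. The energy estimate gives $\|Y\|_{L^2(0,T;H^1)}\le C\lambda^{-1/2}$. Also $\|\nabla W_0\|_{L^2_t}\le C\lambda^{1/2}$.

Take $\zeta\in C_c^\infty(\Omega')$ equal to $1$ on $\Omega$, and put $\Theta=\zeta(2\lambda Y+cW_0)$. We have
\[
(-\p_t+A+\lambda+q)W_0=2(\lambda+B+q)W_0,
\]
and therefore
\[
|(-\p_t+A+\lambda+q)\Theta|\le C\lambda(|W-W_0|+|Y|+|\nabla Y|)+C(|BW_0|+|\nabla W_0|+|W_0|).
\]
The right side is $O(\lambda^{1/2})$ in $L^1_t$, and $\|\Theta(T)\|=O(\lambda^{1/2})$. Duhamel's formula gives $\|\Theta\|_{L^1_t}=O(\lambda^{-1/2})$, which is \eqref{second}.

In the Dirichlet case take $\Gamma=0$ and $\zeta=1$, and omit the mass correction.
\end{proof}

\subsection{Averaging over eigenfunctions}

Let $n\ge2$. A \emph{rotation field} is a vector field $X=(x_1-a_1)\p_2-(x_2-a_2)\p_1$, with $a\in\mathbb R^2$, in some orthonormal coordinates. Given $X$ and an integer $N\ge0$, put
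\[
\theta_k=\lambda_k^{-N}X^{2N}e_k\quad(k\ge1),\qquad\omega_s(\lambda)=s^{n/2}(s\lambda)^Ne^{-s\lambda}\quad(0<s<1).
\]
Since $X$ commutes with $\Delta$, we have $(\Delta+\lambda_k)\theta_k=0$. Elliptic regularity gives $\|\theta_k\|+\lambda_k^{-1/2}\|\nabla\theta_k\|\le C$. Each weight $\omega_s(\lambda_k)$ tends to zero with $s$, so finitely many $k$ never matter below.

\begin{lem}\label{weyl}
\begin{enumerate}
\item[(a)] $\sum_k\omega_s(\lambda_k)(1+e_k(x)^2+\theta_k(x)^2)\le C$, uniformly in $s$ and $x\in\overline{\Omega'}$.
\item[(b)] For $x\in\Omega'$, $\sum_k\omega_s(\lambda_k)e_k(x)\theta_k(x)\to c_N|X(x)|^{2N}$ as $s\to0$, where $c_N\ne0$.
\item[(c)] If $v\in L^1(\Omega')$ and $\int v|X|^{2N}=0$ for all $X$ and $N$, then $v=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda\ge1$ and $f\in\operatorname{span}\{e_k:\lambda_k\le\Lambda\}$. Elliptic regularity and the Gagliardo--Nirenberg inequality give $\|\p^\alpha f\|_\infty\le C\Lambda^{n/4+|\alpha|/2}\|f\|$. By duality,
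\[
\sum_{\lambda_k\le\Lambda}|\p^\alpha e_k(x)|^2\le C\Lambda^{n/2+|\alpha|}.
\]
In particular $\#\{k:\lambda_k\le\Lambda\}\le C\Lambda^{n/2}$. Dyadic summation proves (a).

Up to $O(s^{n/2})$, the sum in (b) is $s^{n/2+N}X_y^{2N}K(s,x,y)|_{y=x}$, where $K$ is the Neumann heat kernel. The difference between $K$ and the free heat kernel, extended by zero to $s<0$, is caloric in $(s,y)\in\mathbb R\times\Omega'$. It is therefore smooth and does not affect the limit. For the free kernel only the principal part of $X^{2N}$ contributes. This gives (b), with $c_N=(4\pi)^{-n/2}(-1/4)^N(2N)!/N!$.

For (c), summing the exponential series gives $\int v(x)e^{-|(x_1,x_2)-a|^2}dx=0$ for all $a$. Taking the Fourier transform in $a$, we find that $\hat v$ vanishes on every two-dimensional subspace.
\end{proof}

\subsection{Averaging over dilations}

Let $H$ be the Dirichlet Laplacian of $D$, with eigenvalues $\mu_i$ and orthonormal eigenfunctions $\varphi_i$. For $r\in(0,r_*)$ define $U_r:L^2(\Omega')\to L^2(D)$ by $U_rg(x)=r^{n/2}g(rx)$. This map identifies the Dirichlet Laplacian of $rD$ with $r^{-2}H$. Put
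\[
h=\lambda^{-1/2},\quad B_r=r^{-2}H-\lambda,\quad\Pi_r=1_{[-1,1]}(B_r),\quad\|g\|_h^2=\sum_{|\alpha|\le2}h^{2|\alpha|}\|\p^\alpha g\|^2 .
\]

\begin{lem}\label{dilation}
Let $J_0\subset(0,r_*)$ be a compact interval. Let $J\subset J_0$ be an interval with middle half $J'$, let $0<\delta<1$, and let $\lambda$ be large in terms of $J$ and $\delta$. For real $g\in H^2(\Omega')$,
\begin{equation}\label{upper}
\avg J\|\jb{B_r}^{-3/4}U_rg\|^2dr\le Ch\|g\|_h^2.
\end{equation}
If $(\Delta+\lambda')\theta=0$ in $\Omega'$ and $|\lambda'-\lambda|\le1$, then
\begin{multline}\label{lower}
\Big(\avg{J'}\Big|\int_{rD}g\theta\Big|dr\Big)^2
\le C\Big(\frac1{\delta h}\avg J\|\Pi_rU_rg\|^2dr+\delta\|g\|_h^2\Big)\\
\times\avg J\big(\|\theta\|_{L^2(rD)}^2+\|\theta\|^2_{L^2(\p(rD))}\big)dr .
\end{multline}
The constant $C$ depends only on $\Omega'$, $D$ and $J_0$.
\end{lem}

\begin{proof}
Normalize $\|g\|_h=1$ and put $g_i(r)=(U_rg,\varphi_i)$. Since $r\p_rU_r=U_r(x\cdot\nabla+n/2)$, we have $\sum_i|g_i^{(j)}(r)|^2\le Ch^{-2j}$ for $j\le2$. The inequality $\sup_Jf^2\le C\int_J(h^{-1}f^2+hf'^2)$, valid for $h\le|J|$, gives
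\begin{equation}\label{sups}
\sum_i\sup_J|g_i^{(j)}|^2\le C|J|h^{-1-2j},\qquad j=0,1.
\end{equation}
Let $\mathcal E(\tau,J)=|J|^{-1}\int_J\|1_{[-\tau,\tau]}(B_r)U_rg\|^2dr$. We claim that, for $\tau\ge1$,
\begin{equation}\label{E}
\mathcal E(\tau,J)\le C\tau h,\qquad\mathcal E(\tau,J')\le C\tau\,\mathcal E(1,J)+C(\tau h)^3.
\end{equation}
Both bounds are trivial for $\tau h\ge1$, so let $\tau h<1$. Put $I_i(\tau)=\{r>0:|\mu_i/r^2-\lambda|\le\tau\}$. If this interval meets $J$, its length is comparable to $\tau h^2$, and that of $I_i(1)$ is comparable to $h^2$. With \eqref{sups}, this proves the first bound. If $I_i(\tau)$ meets $J'$, it lies in $J$, and
\[
\int_{I_i(\tau)}g_i^2\le C\tau\int_{I_i(1)}g_i^2+C(\tau h^2)^3\sup_J|g_i'|^2 .
\]
Summing in $i$ proves the second bound. Dyadic summation of the first bound gives \eqref{upper}.

For \eqref{lower}, put $\eta=\delta/h\ge1$. Let $Z=Z_r$ solve $(-\Delta-\lambda-\mathrm i\eta)Z=g$ in $rD$ with zero boundary values. The spectral multipliers of $Z$ and $\operatorname{Im}Z$ are $(\sigma-\mathrm i\eta)^{-1}$ and $\eta/(\sigma^2+\eta^2)$. Using \eqref{E} with $\tau=2^j\eta$, $j\ge0$, we obtain
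\begin{equation}\label{Zbounds}
\avg{J'}\eta^2\|Z\|^2dr\le C\delta,\qquad
\avg{J'}\lambda\|\operatorname{Im}Z\|^2dr\le C\Big(\frac{\mathcal E(1,J)}{\delta h}+\delta\Big).
\end{equation}

For $f\in H^2\cap H^1_0(rD)$ and $z\in\mathbb C$, Rellich's identity, written without complex conjugation, is
\begin{equation}\label{rellich}
\int_{\p(rD)}(x\cdot\nu)(\p_\nu f)^2=2\int_{rD}\nabla f\cdot\nabla f-2\int_{rD}(-\Delta f-zf)\big(x\cdot\nabla f+\tfrac n2f\big).
\end{equation}
Apply it to $f=\operatorname{Im}Z$, which satisfies $(-\Delta-\lambda)f=\eta\operatorname{Re}Z$. This gives
\begin{equation}\label{ImZ}
\|\p_\nu\operatorname{Im}Z\|^2_{L^2(\p(rD))}\le C(\lambda\|\operatorname{Im}Z\|^2+\eta^2\|Z\|^2).
\end{equation}

Next put $\mathfrak m(r)=\int_{rD}gZ=\int_D(U_rg)(B_r-\mathrm i\eta)^{-1}U_rg$. Differentiating the last expression and using \eqref{rellich} gives Hadamard's formula
\[
r\,\mathfrak m'(r)=2\int_{rD}\nabla Z\cdot\nabla Z+2\int_{rD}\big(x\cdot\nabla g+\tfrac n2g\big)Z=\int_{\p(rD)}(x\cdot\nu)(\p_\nu Z)^2 .
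\]
Now $|\p_\nu Z|^2=\operatorname{Re}(\p_\nu Z)^2+2(\p_\nu\operatorname{Im}Z)^2$, $x\cdot\nu>0$ and $|\mathfrak m|\le1/\eta$. With \eqref{Zbounds} and \eqref{ImZ}, integration over $J'$ yields
\[
\avg{J'}\|\p_\nu Z\|^2_{L^2(\p(rD))}dr\le C\Big(\frac{\mathcal E(1,J)}{\delta h}+\delta+\frac h{\delta|J|}\Big).
\]
The last term is at most $\delta$ for large $\lambda$. Finally, Green's formula gives
\[
\int_{rD}g\theta=-\int_{\p(rD)}\theta\,\p_\nu Z+(\lambda'-\lambda-\mathrm i\eta)\int_{rD}Z\theta,
\]
and \eqref{lower} follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Completeness of products}

Let $\mathcal Y$ be the space of real periodic $H^{n+3}$ functions on a cube containing $\overline{\Omega'}$. Its trigonometric orthonormal basis $(v_j)$ satisfies $\sum_j\|v_j\|_{C^2}^2<\infty$. We consider triples
\[
\mathbf z=(q,p,V)\in\mathcal P:=C(\overline{Q'})\times C(\overline D\times[0,T])\times C([0,T];\mathcal Y).
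\]
From now on $B=A-\lambda$. We call $(r,\mathbf z)$ \emph{$\Lambda$-orthogonal} if, for every $\lambda\ge\Lambda$,
\begin{equation}\label{orth}
\Big|\int_0^T(U_r(VW),W^*)\,dt\Big|\le\lambda^{-1/3}\tn W_B\tn{W^*}_{B_r}
\end{equation}
whenever $(\p_t+B+q)W=0$ and $(-\p_t+B_r+p)W^*=0$, with both norms finite.

\begin{prop}\label{products}
Let $n\ge2$. There is a meagre set $\mathcal Z\subset(0,r_*)$, depending only on $\Omega'$, $D$ and $T$, such that the following holds. If $r\notin\mathcal Z$ and $(r,\mathbf z)$ is $\Lambda$-orthogonal for some $\Lambda$, then $V=0$ in $rD\times(0,T)$.
\end{prop}

\begin{proof}
Fix $r_0$, $\mathbf z_0=(q_0,p_0,V_0)$ and $t_0\in(0,T)$ such that $v=V_0(t_0)$ does not vanish identically in $r_0D$. We shall find a neighbourhood $J_0$ of $r_0$ and a number $\kappa>0$ such that each set
\[
\mathcal Z_\Lambda=\{r\in J_0:\ (r,\mathbf z)\text{ is $\Lambda$-orthogonal for some $\mathbf z$ with }\|\mathbf z-\mathbf z_0\|_{\mathcal P}<\kappa\},\quad\Lambda\in\mathbb N,
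\]
is nowhere dense. This suffices. Indeed, $(0,r_*)\times\mathcal P$ is separable, so countably many of these neighbourhoods cover all such pairs $(r_0,\mathbf z_0)$. We take for $\mathcal Z$ the union of the corresponding sets $\mathcal Z_\Lambda$.

By Lemma \ref{weyl}(c), there are $X$, $N$, $c_0>0$ and a compact interval $J_0\subset(0,r_*)$ around $r_0$ such that
\[
\Big|c_N\int_{rD}v|X|^{2N}\Big|\ge c_0\qquad(r\in J_0).
\]
For a large integer $\lambda$ put
\[
E=\operatorname{span}\{e_k:\lambda\le\lambda_k<\lambda+1\},\qquad
d_\lambda=\sum_{|\lambda_k-\lambda|\le\lambda/2}\jb{\lambda_k-\lambda}^{-3/2}.
\]
Note that $\dim E\le Cd_\lambda$.

\medskip\noindent\textbf{Step I. An upper bound.} Define $M(r)\ge0$ by
\[
M(r)^2=hd_\lambda+\sum_j\sum_{|\lambda_k-\lambda|\le\lambda/2}\jb{\lambda_k-\lambda}^{-3/2}\|\jb{B_r}^{-3/4}U_r(v_je_k)\|^2 .
\]
In this sum $\|v_je_k\|_h\le C\|v_j\|_{C^2}$. By \eqref{upper}, for every interval $J\subset J_0$ and all large $\lambda$,
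\begin{equation}\label{Mavg}
\avg JM(r)^2dr\le Chd_\lambda .
\end{equation}
For $V\in\mathcal Y$ and operators $S:E\to L^2(\Omega')$, $\tilde S:\operatorname{ran}\Pi_r\to L^2(D)$ we have
\begin{equation}\label{HSb}
\|\tilde S^*U_rVS\|_{\HS}\le C[\tilde S][S]\,\|V\|_{\mathcal Y}M(r),
\end{equation}
where $[S]$ refers to $B$ and $[\tilde S]$ to $B_r$. To see this, split $\jb{B_r}^{-3/4}U_rV\jb B^{-3/4}$ according to the spectrum of $B$. Expanding $V$ in the basis $(v_j)$ shows that the part with $|B|\le\lambda/2$ has Hilbert--Schmidt norm at most $\|V\|_{\mathcal Y}M(r)$. The other part has operator norm at most $C\lambda^{-3/4}\|V\|_{\mathcal Y}$, and it is composed with an operator of rank at most $Cd_\lambda$.

\medskip\noindent\textbf{Step II. A lower bound.} Put $\mathcal M_*=\Pi_rU_rv|_E$. We claim that there is $c_1>0$ such that every interval $J\subset J_0$ contains, for arbitrarily large integers $\lambda$, a point $r$ with
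\begin{equation}\label{star}
\|\mathcal M_*\|_{\HS}>c_1M(r).
\end{equation}
Let $a_\lambda=(h|J|)^{-1}\int_J\|\mathcal M_*\|_{\HS}^2dr$. Apply \eqref{lower} with $g=ve_k$, $\theta=\theta_k$ and $\lambda=\lfloor\lambda_k\rfloor$. Take square roots, multiply by $\omega_s(\lambda_k)$ and sum over large $k$. By Lemma \ref{weyl}(a),(b) and dominated convergence, the lower limit of the left side as $s\to0$ is at least $c_0$. On the right use the Cauchy--Schwarz inequality, Lemma \ref{weyl}(a) and $\omega_s(\lambda_k)\le2^N\omega_s(\lfloor\lambda_k\rfloor)$. We get
\[
c_0^2\le\frac C\delta\liminf_{s\to0}\sum_\lambda\omega_s(\lambda)a_\lambda+C\delta .
\]
Fixing $\delta$ small, we see that the lower limit is at least a constant $c>0$ independent of $J$. On the other hand,
\[
\sum_\lambda\omega_s(\lambda)d_\lambda\le C\sum_ks^{n/2}e^{-s\lambda_k/3}\le C.
\]
So $a_\lambda>c'd_\lambda$ for infinitely many $\lambda$, with $c'>0$ independent of $J$. Together with \eqref{Mavg}, this proves the claim. Observe that \eqref{star} forces $E\neq\{0\}$, and hence $M(r)>0$.

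\medskip\noindent\textbf{Step III. Localization in time.} Let $\mathbf z=(q,p,V)$ be within distance $1$ of $\mathbf z_0$. Lemma \ref{scalar} gives $S_q(t)$ on $E$ for $\p_t+B+q$, and $\tilde S_p(t)$ on $\operatorname{ran}\Pi_r$ for $-\p_t+B_r+p$. Set
\[
\mathcal M_{\mathbf z}(t)=\tilde S_p(t)^*U_rV(t)S_q(t).
\]
By \eqref{HSb} and Lemma \ref{scalar}(b), we can fix $\eps$ so small that
\[
\|\mathcal M_{\mathbf z_0}(t)-\mathcal M_*\|_{\HS}\le\tfrac14c_1M(r)\qquad(|t-t_0|\le\eps).
\]
For all $t$, the same estimates give
\[
\|\mathcal M_{\mathbf z_0}(t)-\mathcal M_*\|_{\HS}\le C_\eps M(r),\qquad
\|\mathcal M_{\mathbf z}(t)-\mathcal M_{\mathbf z_0}(t)\|_{\HS}\le C_\eps\|\mathbf z-\mathbf z_0\|_{\mathcal P}M(r).
\]
Choose $\chi(t)=\sum_{a=0}^L\chi_ae^{at}\ge0$ on $[0,T]$ with $\int_0^T\chi=1$ and $C_\eps\int_{|t-t_0|>\eps}\chi\le c_1/4$. A normalized high power of $1-e^{-2T}(e^t-e^{t_0})^2$ will do. Then choose $\kappa<1$ with $\kappa C_\eps T\sum_a|\chi_a|e^{aT}\le c_1/4$. These choices are independent of $\lambda$, $r$, $J$ and $\Lambda$.

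Consequently, if \eqref{star} holds and $\mathbf z^0,\dots,\mathbf z^L$ are within distance $\kappa$ of $\mathbf z_0$, then
\begin{equation}\label{big}
\Big\|\sum_{a=0}^L\chi_a\int_0^Te^{at}\mathcal M_{\mathbf z^a}(t)\,dt\Big\|_{\HS}\ge\tfrac14c_1M(r).
\end{equation}

\medskip\noindent\textbf{Step IV. Shifting the spectrum.} Suppose that $\mathcal Z_\Lambda$ is dense in some open subinterval of $J_0$. Take a compact interval $J$ inside it, and a large $\lambda\ge\Lambda$ and $r\in J$ satisfying \eqref{star}. Constants may now depend on $\eps$ and $\chi$.

Fix $a\in\{0,\dots,L\}$. By density there is $r'\in\mathcal Z_\Lambda$ with
\[
|\lambda((r/r')^2-1)-a|\le1/\lambda .
\]
Let $\mathbf z^a=(q,p,V)$ be a triple associated with $r'$ in the definition of $\mathcal Z_\Lambda$. We have $|r'-r|\le C/\lambda$ and $B_{r'}=(r/r')^2B_r+\lambda((r/r')^2-1)$. Hence
\[
\|(B_{r'}-a-B_r)\jb{B_r}^{-1}\|\le C/\lambda .
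\]
Let $e\in E$ and $\tilde e\in\operatorname{ran}\Pi_r$ be unit vectors. Then
\[
(-\p_t+B_{r'}+p)(e^{at}\tilde S_p\tilde e)=e^{at}(B_{r'}-a-B_r)\tilde S_p\tilde e=O(\lambda^{-1})\quad\text{in }L^2_t .
\]
By Lemma \ref{scalar}(a), there is an exact solution $W^*$ with
\[
\tn{W^*-e^{at}\tilde S_p\tilde e}_{B_{r'}}\le C/\lambda,\qquad\tn{W^*}_{B_{r'}}\le C.
\]
For $W=S_qe$ we have $\|W(t)\|_{H^1}\le C\lambda^{1/2}$, so $\|(U_{r'}-U_r)(VW)(t)\|\le C\lambda^{-1/2}$. Now \eqref{orth}, used at $r'$, gives
\[
\Big\|\int_0^Te^{at}\mathcal M_{\mathbf z^a}(t)\,dt\Big\|\le C\lambda^{-1/3}.
\]
This operator has rank at most $Cd_\lambda$. Its Hilbert--Schmidt norm is therefore at most $C\lambda^{-1/3}d_\lambda^{1/2}\le C\lambda^{-1/12}M(r)$. For large $\lambda$ this contradicts \eqref{big}.
\end{proof}

\subsection{A Carleman estimate uniform in the frequency}

The next lemma is used only for Theorem \ref{thmB}. In its statement and proof, norms and products are taken in space and time.

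\begin{lem}\label{carleman}
Let $I=(t_1,t_2)$. There are a continuous function $\Phi\le0$ on $\overline\Omega\times I$ and a constant $C$ such that
\[
|\mu|^{1/2}\|e^\Phi Z\|\le C\|e^\Phi(\pm\p_t-\Delta-\mu)Z\|
\]
for all $\mu\in\mathbb R$ and all $Z\in W^{2,1}_2(\mathbb R^n\times I)$ that vanish for $x\notin\Omega$.
\end{lem}

\begin{proof}
Translate so that $1\le|x|^2\le R_0-1$ on $\Omega$. Let $\Phi=\tau(t)(|x|^2-R_0)$, where $\tau=\tau_0/((t-t_1)(t_2-t))$. The function $f=e^\Phi Z$ vanishes exponentially at both ends of $I$. The conjugated operator is $P_1+P_2$, where
\[
P_1=-\Delta-U-\mu,\qquad U=4\tau^2|x|^2\pm\p_t\Phi,\qquad P_2=\pm\p_t+4\tau x\cdot\nabla+2n\tau .
\]
Integration by parts gives
\[
2(P_1f,P_2f)=8\iint\tau|\nabla f|^2+\iint\big(32\tau^3|x|^2\pm16\tau\tau'|x|^2+\tau''(|x|^2-R_0)\big)f^2,
\]
in which $\mu$ does not appear. Since $|\tau'|\le C\tau^2/\tau_0$ and $|\tau''|\le C\tau^3/\tau_0^2$, a large fixed $\tau_0$ yields $\tau\ge1$ and
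\[
\|P_1f\|^2+\iint(\tau|\nabla f|^2+\tau^3f^2)\le\|(P_1+P_2)f\|^2 .
\]
Now use $\mu\|f\|^2=\|\nabla f\|^2-(Uf,f)-(P_1f,f)$ and $|U|\le C\tau^2$.
\end{proof}

\section{Proofs of the main results}

Fix $m_0\in\mathcal H$, and let $q_j,b_j,c_j$ be the coefficients \eqref{coef} of game $j$. A bar denotes the difference between games $1$ and $2$. For the variations $(w_j,y_j)$ in a common direction $f$,
\begin{equation}\label{diff}
\begin{aligned}
(\p_t-\Delta+q_2)\bar w+b_2\bar y&=-(\bar qw_1+\bar by_1),\\
(-\p_t-\Delta+q_2)\bar y+c_2\bar w&=-(\bar qy_1+\bar cw_1).
\end{aligned}
\end{equation}
For both theorems we shall show that $q_1=q_2$ and $b_1c_1=b_2c_2$. By \eqref{coef}, this gives
\begin{equation}\label{sameF}
F_1(x,t,m_1)=F_2(x,t,m_2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmA}]
Let $\mathcal Z$ be the set from Proposition \ref{products}.

\medskip\noindent\textbf{Step I.} Differentiating the data shows that $\bar w=\bar y=0$ on $\p Q$. Let $(w^*,y^*)$ vanish on $\p\Omega\times(0,T)$ and solve
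\[
(-\p_t-\Delta+q_2)w^*+c_2y^*=0,\qquad(\p_t-\Delta+q_2)y^*+b_2w^*=0\qquad\text{in }Q.
\]
Testing \eqref{diff} with this pair gives
\begin{equation}\label{green}
\int_Q(\bar qw_1+\bar by_1)w^*+(\bar qy_1+\bar cw_1)y^*=0.
\end{equation}
By Theorem \ref{forward}(b) and density, \eqref{green} holds for every variation $(w_1,y_1)$ of game $1$.

Let $W_0$ solve $(\p_t+A-\lambda+q_1)W_0=0$. Let $W_0^*$ be a Dirichlet solution of $(-\p_t-\Delta-\lambda+q_2)W_0^*=0$ in $Q$. Assume that both have $\tn\cdot$-norm at most $1$. Lemma \ref{coupled} gives a variation $(w_1,y_1)=e^{-\lambda t}(W,Y)$. Its Dirichlet version, with time reversed and $b,c$ exchanged, gives an adjoint pair $(w^*,y^*)=e^{\lambda t}(W^*,Y^*)$. The four functions $W,Y,W^*,Y^*$ are bounded in $L^\infty_t$. In $L^1(0,T;L^2(\Omega))$ we have
\begin{gather}
W-W_0,\quad W^*-W_0^*,\quad Y,\quad Y^*=O(\lambda^{-1}),\label{o1}\\
2\lambda Y+c_1W_0,\quad2\lambda Y^*+b_2W_0^*=O(\lambda^{-1/2}).\label{o2}
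\end{gather}

\medskip\noindent\textbf{Step II.} By \eqref{green} and \eqref{o1},
\[
\int_Q\bar q\,W_0W_0^*=O(\lambda^{-1}),
\]
uniformly in $W_0$ and $W_0^*$. Take $\zeta\in C_c^\infty(\Omega')$ equal to $1$ on $\Omega$, and put $p(x,t)=q_2(rx,t)$. By Theorem \ref{forward}(c), the triple $\mathbf z=(q_1,p,\zeta\bar q)$ lies in $\mathcal P$. The last estimate shows that $(r,\mathbf z)$ is $\Lambda$-orthogonal for large $\Lambda$. Since $r\notin\mathcal Z$, we get $\bar q=0$ in $Q$.

\medskip\noindent\textbf{Step III.} Identity \eqref{green} now reads $\int_Q(\bar bYW^*+\bar cWY^*)=0$. Multiply it by $2\lambda$ and use \eqref{o1} and \eqref{o2}. Since $\bar bc_1+\bar cb_2=b_1c_1-b_2c_2$, we obtain
\[
\int_Q(b_1c_1-b_2c_2)W_0W_0^*=O(\lambda^{-1/2}).
\]
As in Step II, Proposition \ref{products} gives $b_1c_1=b_2c_2$ in $Q$. Hence \eqref{sameF} holds in $Q$.

It follows that $\psi_1$ and $\psi_2$ solve the same linear heat equation in $Q$, with the same initial and lateral values. So they are equal. The same argument, backward in time, gives $\phi_1=\phi_2$. This proves \eqref{agree}.
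\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(a) Let $t_0\in I$, and let $\eps$ be small, with $I_\eps=(t_0-\eps,t_0+\eps)\Subset I$. Apply Lemmas \ref{scalar} and \ref{coupled} with $\lambda=\lambda_k$ and $W_0=S_{q_1}e_k$. For large $k$ we obtain variations $e^{-\lambda t}(W_k,Y_k)$ of game $1$ with
\begin{equation}\label{modes}
\|W_k(t)-e_k\|\le C\eps^{1/4},\qquad\|Y_k(t)\|\le C_\eps/\lambda\qquad(t\in I_\eps).
\end{equation}
By density, applied for each fixed $k$, we may assume that they come from directions. Let $e^{-\lambda t}(W_k',Y_k')$ be the variations of game $2$ in the same directions.

We first record a criterion. Let $V$ be bounded and continuous on $\Omega\times I$. Suppose that, for all $t_0,\eps,X,N$ and $\chi\in C_c^\infty(I_\eps)$,
\begin{equation}\label{crit}
\lim_{s\to0}\sum_k\omega_s(\lambda_k)\iint_{\Omega\times I}\chi VW_k\theta_k=0 .
\end{equation}
Then $V=0$. Indeed, take $\chi\ge0$ with integral one. By \eqref{modes} and Lemma \ref{weyl}(a),(b), we have $|\iint\chi V|X|^{2N}|\le C\eps^{1/4}$. Let $\eps\to0$ and apply Lemma \ref{weyl}(c).

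Now fix $\eps$. The bounds on functions below hold in $L^2(\Omega\times I')$ for every $I'\Subset I_\eps$, and all integrals are over $\Omega\times I_\eps$. The functions $Z=W_k-W_k'$ and $\tilde Z=Y_k-Y_k'$ have zero lateral Cauchy data, so their extensions by zero lie in $W^{2,1}_2(\mathbb R^n\times I_\eps)$. By \eqref{diff}, they satisfy in $\Omega\times I_\eps$
\begin{align*}
(\p_t-\Delta-\lambda+q_2)Z+b_2\tilde Z&=-(\bar qW_k+\bar bY_k),\\
(-\p_t-\Delta+\lambda+q_2)\tilde Z+c_2Z&=-(\bar qY_k+\bar cW_k).
\end{align*}
Apply Lemma \ref{carleman} to both equations and absorb the bounded coefficients. This gives $Z,\tilde Z=O(\lambda^{-1/2})$. Testing the second equation with $\chi^2\tilde Z$ improves this to $\tilde Z=O(\lambda^{-1})$, so $Y_k'=O(\lambda^{-1})$. Testing the first equation with $\chi\theta_k$ gives
\begin{equation}\label{test}
\iint\chi(\bar qW_k+b_1Y_k-b_2Y_k')\theta_k=\iint(\chi'-\chi q_2)Z\theta_k .
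\end{equation}
Thus \eqref{crit} holds for $V=\bar q$, and $\bar q=0$ in $\Omega\times I$.

The first equation now reads $(\p_t-\Delta-\lambda+q_2)Z=O(\lambda^{-1})$. Lemma \ref{carleman} gives $Z=O(\lambda^{-3/2})$, and \eqref{test} yields
\begin{equation}\label{test2}
\lambda\iint\chi(b_1Y_k-b_2Y_k')\theta_k\to0 .
\end{equation}
Let $\operatorname{supp}\chi\subset I'\Subset I_\eps$ and $\beta\in C_c^\infty(\Omega\times I')$. Then
\[
(\p_t-\Delta+\lambda+q_j)(\beta\theta_k)=2\lambda\beta\theta_k+O(\lambda^{1/2}).
\]
Test the equations for $Y_k$ and $Y_k'$ with $\beta\theta_k$. We find that $\iint\beta\Theta_k\theta_k\to0$ for both $\Theta_k=2\lambda Y_k+c_1W_k$ and $\Theta_k=2\lambda Y_k'+c_2W_k$. Since $\Theta_k=O(1)$, Lemma \ref{weyl}(a) gives
\[
\sum_k\omega_s(\lambda_k)\Big|\iint\beta\Theta_k\theta_k\Big|\le C\|\beta\|_{L^2(\Omega\times I')}
\]
for every $\beta\in L^2(\Omega\times I')$. By density, the left side tends to zero as $s\to0$ for every such $\beta$. Take $\beta=\chi b_1$ and $\beta=\chi b_2$, respectively, and use \eqref{test2}. This gives \eqref{crit} for $V=b_1c_1-b_2c_2$. Hence \eqref{sameF} holds in $\Omega\times I$.

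Finally, $\bar\psi$ and $\bar\phi$ have zero lateral Cauchy data and solve homogeneous heat equations with a bounded potential. Lemma \ref{carleman}, applied to $e^{\mu t}\bar\psi$ and $e^{-\mu t}\bar\phi$ with $\mu$ large, shows that they vanish in $\Omega\times I$.

\medskip
(b) Use \eqref{LLid} on $\Omega^e=\Omega'\setminus\overline\Omega$. The boundary terms vanish because $\bar u=\bar m=0$ on $\p\Omega$. Since $\bar m(T)=0$ in $\Omega$,
\[
\int_{\Omega^e}\bar u(T)\bar m(T)=\int_{\Omega'}\bar u(T)\bar m(T)\ge0 .
\]
Hence $\nabla\bar u=0$ and $F_1(m_1)=F_2(m_2)$ in $\Omega^e\times(0,T)$. Every component of $\Omega^e$ touches $\p\Omega$, so $\bar u=0$ there. Then $\bar\psi$ solves a linear heat equation in $\Omega^e$ with zero initial and boundary data, and it vanishes. The equilibria are $C^1$ in $x$, so their Cauchy data on $\p\Omega$ coincide. Part (a) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{analytic}]
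Suppose that $\rho=0$ in an open cylinder $U\times I'$ for all directions, and hence for all variations of game $1$. Take $t_0\in I'$ in \eqref{modes}. From $\phi_1W_k+\psi_1Y_k=0$ we get $\limsup_k\|e_k\|_{L^2(U)}\le C\eps^{1/4}$ for every small $\eps$. This contradicts Lemma \ref{weyl}(a),(b) with $N=0$, whose proof involves no rotation field and holds in every dimension.

So, for $(x,t)$ in a dense set, some direction has $\rho(x,t)\ne0$. At such a point, the values $m_1(x,t)$ for $m_0\in\mathcal H$ contain an interval. Analyticity gives $F_1(x,t,\cdot)=F_2(x,t,\cdot)$, and continuity extends this to all of $\Omega\times I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{initial}]
Let $\chi\in C_c^\infty(\Omega)$ and $g=\chi\cos(\xi x_1)$, with $\xi\to\infty$. For either game, let $(w,y)$ be the variation in the direction $g-\int g$. It tends weakly to zero in $\mathcal X^2$. By compactness, $w,y\to0$ in $L^2(Q')$ and $y(T)\to0$ in $L^2$. Therefore
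\[
y\to0,\qquad w-e^{-tA}(g/\phi(0))\to0\qquad\text{in }C([0,T];L^2).
\]
Since $\|(A-\xi^2)^jg\|\le C_j\xi^j$, the spectral theorem gives $\|e^{-tA}g\|\le C(e^{-\xi^2t/2}+\xi^{-3})$. In the same way, $e^{-sA/\xi^2}(\beta g)-e^{-s}\beta g\to0$ in $L^2$ for fixed $s$ and smooth $\beta$, and hence for continuous $\beta$. Duhamel's formula reads
\[
(y(0),g)=(y(T),e^{-TA}g)-\int_0^T(qy+cw,e^{-tA}g)\,dt .
\]
Substituting $t=s/\xi^2$ and using dominated convergence, we get
\[
\xi^2(y(0),g)\to-\frac14\int\frac{c(x,0)}{\phi(x,0)}\chi^2=-\frac18\int\p_zF(x,0,m_0)\,\phi(x,0)\chi^2 .
\]
The data determine $\phi(0)$ and $y(0)$ in $\Omega$. Since $\chi$ is arbitrary, they determine $\p_zF(x,0,m_0(x))$ there.
\end{proof}

\end{document}
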